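\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pplx}{\mathrm{pplx}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\sep}{\mathtt{|}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}

\title{Low Perplexity Almost Always Means a Wrong Copy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perplexity is often used in place of accuracy when comparing language models. Veli\v{c}kovi\'{c} et al.\ (2026) proved that a compact Transformer which confidently copies every prefix of an infinite bitstring must miscopy \emph{some} string of nearly the same perplexity. We show that such failures are typical, and that for the usual teacher-forced perplexity they need no confidence assumption. Every long string with better-than-chance perplexity has exponentially many ``twins'' of nearly the same perplexity, each with a linear number of errors. For Lipschitz Transformers, and all better-than-chance thresholds outside a set of arbitrarily small measure, all but an exponentially small fraction of the strings scoring below the threshold have linearly many errors. Twins still exist when attention logits span a range of $\kappa\log N$ with $\kappa<1$, and may not at $\kappa=1$. The chance-level threshold is also sharp. Finally, we determine the exact trade-off between perplexity and copying accuracy for every stationary source. For biased independent bits, the best attainable perplexity \emph{strictly worsens} as accuracy rises above the trivial baseline.
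\end{abstract}

\section{Introduction}

The log-perplexity of a model on a sequence is the average negative log-probability that the model gives to its tokens. A low value is commonly read as evidence that the model would produce the sequence correctly. In this paper we prove that, for a fixed Transformer copying long bitstrings, this reading is almost always mistaken.

Our starting point is the main result of \citet[Lemma 3.1 and Proposition 3.2]{velickovic}. They assume that a compact decoder-only Transformer copies every prefix $\ba_N$ of an infinite bitstring, with a fixed margin at every step. They conclude that, for large $N$, the model miscopies a string $\be_N$ whose log-perplexity is close to that of $\ba_N$. Their $\be_N$ has one wrong bit. This leaves open whether such failures are rare among low-perplexity strings, whether a less confident model avoids them, and whether they can reverse a ranking of models on random data.

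We answer these questions as follows:
\begin{enumerate}
\item We replace the confidence assumption by the condition that one long string, copied correctly or not, has log-perplexity bounded below $\log 2$. We obtain $e^{\Omega(N)}$ strings of nearly the same perplexity, each with $\Omega(N)$ errors (Theorem \ref{thm:twins}).
\item We deduce that, for Lipschitz models and most thresholds $t<\log 2$, a random string of log-perplexity at most $t$ has $\Omega(N)$ errors with probability $1-e^{-\Omega(N)}$ (Theorem \ref{thm:typical}). This assumes nothing about the model's training or performance.
\item We extend the analysis to sliding windows and log-scaled attention. We show that the level $\log 2$, the dependence on $N$ and the permitted attention range are sharp (Proposition \ref{prop:sharp}).
\item We compute the exact accuracy--perplexity frontier of compact Transformers for every stationary source (Theorem \ref{thm:frontier}).
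\end{enumerate}

These statements concern the standard, teacher-forced perplexity. \citet{velickovic} instead condition on the model's own greedy outputs. Under their margin assumption we obtain the stronger conclusions for that variant too, so their result is a special case (Proposition \ref{prop:greedy}). We also show that their variant needs the margin at every single step.

\section{Related work}

Likelihood and sample quality can disagree \citep{theis}, and averaging over a long context can hide the tokens that matter \citep{fang}. \citet{kalai} prove that calibrated language models must hallucinate certain facts. Their obstruction is a lack of training data, whereas here the answer is in the prompt and the obstruction is architectural.

\paragraph{Sensitivity of Transformers}
\citet{hahn} showed that one token has influence $O(1/N)$ on a soft-attention encoder, and derived cross-entropy lower bounds. For decoders, \citet{barbero} identified representational collapse, and \citet{pasten} proved continuity in relative Hamming distance. \citet{qiao} found the tight worst-case influence $\Theta((\log N)^{L-1}/N)$ at depth $L$, and ruled out solving sensitive tasks with a fixed margin. Lemma \ref{lem:late} uses the same kind of layer-by-layer argument. It avoids the logarithms by never editing the start of the input, which Theorem \ref{thm:typical}(b) needs. Flipping a confidently copied bit is the idea of \citet{velickovic}, and our double counting is in the style of \citet{peierls}.

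\paragraph{Limits on Copying}
\citet{meyer} use packing arguments to show that, under finite-precision assumptions, most long strings cannot be generated at all. That is a statement about all strings. The low-perplexity strings may be an exponentially small subset, so it does not determine what happens among them. Our results also allow exact arithmetic, in which every string can be copied. \citet{guo} construct copiers whose size grows with the length, whereas our model is fixed.

\paragraph{Accuracy Without Confidence}
\citet{chiang} built a Transformer that computes parity exactly while its cross-entropy tends to chance level, and they proposed scaling attention logits by the logarithm of the length. Our exact copier uses the same vanishing-margin principle. Section \ref{sec:frontier} shows that mixing it with ordinary next-bit prediction is optimal.

\section{Wrong copies dominate the low-perplexity strings}

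\subsection{Preliminaries}

In the \textbf{bitstring copy task}, the model reads $\bb\in\{0,1\}^N$ and a stop symbol $\sep$, and should output $\bb$. We write $T(\mathbf{x})$ for the model's next-token distribution on input $\mathbf{x}$. Greedy decoding picks the likelier bit, with ties going to $0$.

\paragraph{Models}
A Transformer with $L$ layers embeds the $j$-th token as $x_j=e(\text{token},j)\in\mathbb{R}^d$. Each layer, using its own maps, replaces $x_j$ by
\begin{equation}
F(a_j,x_j),\qquad a_j=\frac{\sum_{i\le j}w_{ij}\,v(x_i)}{\sum_{i\le j}w_{ij}},\qquad w_{ij}=w(x_i,x_j,p(i,j))>0 .
\end{equation}
A readout $P$ maps the final state of the last position to a distribution. We consider three classes.
\begin{itemize}
\item $T$ is \textbf{compact} if $e$ and $p$ are bounded and $F,v,w,P$ are continuous \citep{pasten}.
\item $T$ is \textbf{Lipschitz} if, in addition, these four maps are locally Lipschitz. This covers softmax attention with RoPE, the usual MLPs, and normalisation with a positive stabilising constant.
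\item $T$ is \textbf{$\kappa$-scaled} if it arises from a Lipschitz model by multiplying each $w_{ij}$ by $j^{g(x_i,x_j,p(i,j))}$, where $g$ is locally Lipschitz with values in $[0,\kappa]$. This covers logits of range $\kappa$ multiplied by $\log j$.
\end{itemize}
Several heads can be simulated by consecutive layers. In all three classes we also allow \emph{sliding-window} layers, which sum only over $j-r\le i\le j$. Let $W$ be the sum of their radii $r$. The setting of \citet{velickovic} is the compact class with $W=0$.

Each $a_j$ is a convex combination of values, so all states lie in a compact set that is independent of the input and its length.

\paragraph{Metrics}
Let $q_k^{\bb}=T(\bb\sep b_1\cdots b_{k-1})$. This is the prediction at \emph{step} $k$, and it is made at position $N+k$. As numerical protection, fix $\varepsilon\in(0,1/2)$ and put $\ell(u)=-\log\max(u,\varepsilon)$. This loss is $(1/\varepsilon)$-Lipschitz and takes values in $[0,\Lambda]$, where $\Lambda=\log(1/\varepsilon)$. Define
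\begin{equation}
\pplx(\bb)=\frac1N\sum_{k=1}^N\ell\big(q_k^{\bb}(b_k)\big),\qquad
\pplx^{!}(\bb)=\frac1N\sum_{k=1}^N\ell\big(T(\bb\sep o_1\cdots o_{k-1})(b_k)\big),
\end{equation}
where $o_1o_2\cdots$ is the greedy output on $\bb\sep$. The first is the standard log-perplexity, and the second is the variant of \citet{velickovic}.

Let $\err(\bb)$ count the steps at which the greedy choice under $q_k^{\bb}$ differs from $b_k$. Then $T$ copies $\bb$ correctly exactly when $\err(\bb)=0$, and in that case the two perplexities agree.

\paragraph{Budgets}
A \emph{budget} for $T$ is a function of $N\ge3$ and $\xi\in(0,1]$ of the form
\begin{equation}\label{eq:budget}
M_N(\xi)=\begin{cases}
c_\xi N & \text{for compact } T,\\
c\,\xi N & \text{for Lipschitz } T,\\
c\,\xi N^{1-\kappa}/(\log N)^{L-1} & \text{for $\kappa$-scaled } T,
\end{cases}
\end{equation}
where $c_\xi>0$ is independent of $N$, and $c>0$ is independent of both $N$ and $\xi$.

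\subsection{Twins without a confidence assumption}

\begin{lemma}[Late edits]\label{lem:late}
Let $T$ belong to any of the three classes, and let $\theta\in(0,1)$. There is a budget $M_N$ with the following property. Suppose $\mathbf{x}$ and $\mathbf{y}$ have the same length, at most $3N$, and differ only on a set $D$ of at most $M_N(\eta)$ positions, all at least $\theta N$. Then
\[
\|T(\mathbf{x}_{\le j})-T(\mathbf{y}_{\le j})\|_\infty\le\eta\qquad\text{for every } j\notin D+[0,W].
\]
\end{lemma}

The proof is in Appendix \ref{app:late}. To use the lemma, we observe that better-than-chance perplexity already forces confidence at a constant fraction of the steps. Flipping the bits at those steps creates errors. These errors are confident, which will let us nearly recover the original string from the edited one.

\begin{theorem}[Wrong twins]\label{thm:twins}
Let $T$ be compact, Lipschitz, or $\kappa$-scaled with $\kappa<1$, and let $0<t<\log 2$. There are $c_1>0$, $N_0$ and a budget $M_N$ such that the following holds for all $N\ge N_0$, $\xi\in(0,1]$ and integers $1\le m\le M_N(\xi)$.

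Every $\ba\in\{0,1\}^N$ with $\pplx(\ba)\le t$ can be assigned at least $(c_1N/m)^m$ strings, called its twins, so that:
\begin{enumerate}
\item[(i)] each twin $\be$ differs from $\ba$ in $m$ bits, and satisfies
\[
\err(\be)\ge m,\qquad |\pplx(\be)-\pplx(\ba)|\le\xi;
\]
\item[(ii)] no string is a twin of more than $2^{(W+3)m}$ strings $\ba$ with $\err(\ba)\le m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Choosing the twins.} Pick $\sigma>0$ with $t':=-\log(1/2+\sigma)>t$, and put $\rho=1-t/t'$. Call step $k$ \emph{confident} if $q_k^{\ba}(\alpha_k)>1/2+\sigma$. Every other step has loss at least $t'$, so at least $\rho N$ steps are confident.

Put $\theta=\rho/4$. If $N\ge4W/\rho$, at least $\rho N/2$ confident steps lie in $[\theta N,N-W]$. Among these, keep a largest residue class $G$ modulo $W+2$. Then $|G|\ge c_1N$, where $c_1=\rho/(2W+4)$. The twins of $\ba$ are obtained by flipping the bits in a set $S\subseteq G$ of size $m$.

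Let $\eta=\xi\min(\sigma,\varepsilon)/2$, and let $M'_N$ be the budget of Lemma \ref{lem:late} for $\theta$. By \eqref{eq:budget}, we can choose a budget with
\[
M_N(\xi)\le\min\Big\{\frac{M'_N(\eta)}{2},\ c_1N,\ \frac{\xi N}{2\Lambda(W+2)}\Big\}.
\]
There are then $\binom{|G|}{m}\ge(c_1N/m)^m$ twins.

\emph{Comparing predictions.} The sequences $\ba\sep\ba$ and $\be\sep\be$ differ on $D=S\cup(N+1+S)$. Call step $k$ \emph{disturbed} if $N+k\in D+[0,W]$. As $\max S\le N-W$, this means $k\in S+[1,W+1]$. So at most $(W+1)m$ steps are disturbed. None of them lies in $S$, because the elements of $S$ are at least $W+2$ apart. At every undisturbed step, Lemma \ref{lem:late} gives
\begin{equation}\label{eq:close}
\|q_k^{\ba}-q_k^{\be}\|_\infty\le\eta .
\end{equation}

\emph{Proof of (i).} Write $\mar_k(\bb)=q_k^{\bb}(b_k)-q_k^{\bb}(1-b_k)$. For $k\in S$ we have $\mar_k(\ba)>2\sigma$ and $\beta_k\ne\alpha_k$. By \eqref{eq:close},
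\begin{equation}\label{eq:wrong}
\mar_k(\be)<-2\sigma+2\eta\le-\sigma .
\end{equation}
Hence $\err(\be)\ge m$. At undisturbed steps outside $S$, the two losses differ by at most $\eta/\varepsilon$. There are at most $(W+2)m$ other steps, so
\[
|\pplx(\be)-\pplx(\ba)|\le\frac{\eta}{\varepsilon}+\frac{\Lambda(W+2)m}{N}\le\xi .
\]

\emph{Proof of (ii).} The set $U(\be)=\{k:\mar_k(\be)<-\sigma\}$ depends on $\be$ alone, and it contains $S$ by \eqref{eq:wrong}. Suppose $k\notin S$ is undisturbed and is not an error of $\ba$. Then $\mar_k(\ba)\ge0$, so $\mar_k(\be)\ge-2\eta\ge-\sigma$ and $k\notin U(\be)$. If $\err(\ba)\le m$, it follows that $|U(\be)|\le(W+3)m$. Since $\ba$ is determined by $\be$ and the subset $S\subseteq U(\be)$, there are at most $2^{(W+3)m}$ choices for $\ba$.
\end{proof}

For compact $T$ and fixed $\xi$, taking $m$ to be a small multiple of $N$ gives $e^{\Omega(N)}$ twins with $\Omega(N)$ errors each. The case $m=1$ already constrains models that make no mistakes.

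\begin{corollary}
Let $T$ be as in Theorem \ref{thm:twins}. If $T$ copies all strings of length $N$ for infinitely many $N$, then $\min_{\bb\in\{0,1\}^N}\pplx(\bb)\ge\log2-o(1)$ along those lengths.
\end{corollary}

\subsection{Conditioning on low perplexity}

We now ask what a low score says about a random input. Call a distribution $\mu$ on $\{0,1\}^N$ \emph{$R$-regular} if flipping one bit changes the probability of a string by a factor of at most $R$. The uniform distribution has $R=1$. Independent biased bits and Markov chains with positive probabilities are $R$-regular with $R$ independent of $N$.

\begin{theorem}[Low perplexity almost always means wrong]\label{thm:typical}
Let $T$ be compact, $R\ge1$ and $0<\tau<\log2$. There is $c>0$ such that the following holds for all large $N$, with $\bb$ drawn from any $R$-regular $\mu$.
\begin{enumerate}
\item[(a)] For every $t\le\log2-\tau$,
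\[
\Pr\big[\err(\bb)\le cN \text{ and } \pplx(\bb)\le t\big]\le e^{-cN}\Pr\big[\pplx(\bb)\le t+\tau\big].
\]
\item[(b)] If $T$ is Lipschitz, then for all $t\in[0,\log2]$ outside a set of Lebesgue measure at most $\tau$,
\[
\Pr\big[\err(\bb)\le cN\ \big|\ \pplx(\bb)\le t\big]\le e^{-cN}
\]
whenever the conditioning event is nonempty. The exceptional set may depend on $N$ and $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:twins} at the level $t_0=\log2-\tau/2$. Write
\[
\Phi(t)=\Pr[\pplx\le t],\qquad \Phi_m(t)=\Pr[\pplx\le t,\ \err\le m].
\]
Let $t\le t_0$ and $1\le m\le M_N(\xi)$. Sum $\mu(\be)$ over all pairs $(\ba,\be)$ in which $\ba$ is counted by $\Phi_m(t)$ and $\be$ is a twin of $\ba$. Since $\mu(\be)\ge R^{-m}\mu(\ba)$, the sum is at least $(c_1N/(Rm))^m\,\Phi_m(t)$. By (i) and (ii), it is at most $2^{(W+3)m}\,\Phi(t+\xi)$. With $A=2^{W+3}R/c_1$, we obtain
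\begin{equation}\label{eq:count}
\Phi_m(t)\le(Am/N)^m\,\Phi(t+\xi).
\end{equation}
We take $m=\lfloor\delta N\rfloor$ and $c=\delta/2$ for a small constant $\delta$, so that $m\ge cN$ for large $N$. Part (a) follows by setting $\xi=\tau$ and $\delta\le\min\{c_\tau,1/(eA)\}$.

For (b), the budget is $M_N(\xi)=c_2\xi N$. Take $\delta\le c_2$ and $\xi=\delta/c_2$. Some string has probability at least $2^{-N}$, so every string has probability at least $(2R)^{-N}$. Hence the function
\[
f(t)=\log\max\{\Phi(t),(2R)^{-N}\}
\]
equals $\log\Phi(t)$ whenever $\Phi(t)>0$. It is nondecreasing with values in $[-N\log(2R),0]$, so
\[
\int_0^{t_0}\big(f(t+\xi)-f(t)\big)\,dt=\int_{t_0}^{t_0+\xi}f-\int_0^{\xi}f\le\xi N\log(2R).
\]
By Markov's inequality, all $t\in[0,t_0]$ outside a set of measure at most $\tau/2$ satisfy
\[
f(t+\xi)-f(t)\le\frac{2\xi N\log(2R)}{\tau}\le\frac{4m\log(2R)}{c_2\tau}.
\]
For such $t$ with $\Phi(t)>0$, inequality \eqref{eq:count} gives
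\[
\frac{\Phi_m(t)}{\Phi(t)}\le\Big(A\,\delta\,(2R)^{4/(c_2\tau)}\Big)^m\le e^{-m},
\]
once $\delta$ is small enough. The remaining interval $(t_0,\log2]$ has measure $\tau/2$.
\end{proof}

The proof compares two rates. Each extra error costs $O(1)$ in total log-loss, but multiplies the number of available strings by a factor of order $N/m$. While $m/N$ is small, the second effect is the larger one.

\subsection{Conditioning on the model's own outputs}

Say that $\ba$ is \emph{copied with margin $\sigma$} if $q_k^{\ba}(\alpha_k)\ge1/2+\sigma$ for all $k$.

\begin{proposition}[Greedy twins]\label{prop:greedy}
Let $T$ be as in Theorem \ref{thm:twins}, and let $\sigma>0$. There is a budget $M_N$ such that the following holds for all large $N$. Suppose $\ba\in\{0,1\}^N$ is copied with margin $\sigma$, and $\be$ differs from $\ba$ in $m\le M_N(\xi)$ positions, all in $[N/4,3N/4]$. Then the greedy output on $\be$ is $\ba$, so it has $m$ wrong bits, and
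\[
|\pplx^!(\be)-\pplx^!(\ba)|\le\xi .
\]
Moreover, Theorem \ref{thm:typical} holds with $\pplx^!$ in place of $\pplx$, and with ``$\bb$ is copied with margin $\sigma$'' in place of ``$\err(\bb)\le cN$''.
\end{proposition}

\begin{proof}
Put $\eta=\xi\min(\sigma,\varepsilon)/2$, and let $M'_N$ be the budget of Lemma \ref{lem:late} for $\theta=1/4$. Choose $M_N(\xi)\le\min\{M'_N(\eta),\,N/3,\,\xi N/(2\Lambda)\}$. For $N\ge4W$, the lemma applied to $\ba\sep\ba$ and $\be\sep\ba$ gives
\[
\|T(\be\sep\alpha_1\cdots\alpha_{k-1})-q_k^{\ba}\|_\infty\le\eta<\sigma\qquad\text{for all }k.
\]
By induction on $k$, the greedy output on $\be$ is $\ba$. The two log-perplexities then differ by at most $\eta/\varepsilon+\Lambda m/N\le\xi$.

Each $\ba$ has at least $(N/(3m))^m$ such strings $\be$, and $\be$ determines $\ba$ as its greedy output. Double counting therefore gives \eqref{eq:count} for the new events, with $A=3R$. The rest of the proof of Theorem \ref{thm:typical} is unchanged.
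\end{proof}

Lemma 3.1 and Proposition 3.2 of \citet{velickovic} follow from the case of compact $T$ with $W=0$ and $m=1$.

\subsection{Can these results be improved?}

The following examples, constructed in Appendix \ref{app:sharp}, mark the limits of the results above. In each, $0<\gamma<1/2$, and $\varepsilon$ is small enough that the numerical protection is inactive.

\begin{proposition}[Sharpness]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] There is a two-layer Lipschitz Transformer that copies every bitstring, with $\pplx(\bb)=\log2-\Theta(N^{-5})$ for all $\bb\in\{0,1\}^N$.
\item[(b)] There is a Lipschitz Transformer for which exactly $\binom Nm$ strings have $m$ errors, and each of them has log-perplexity $-\log(1-\gamma)+\frac mN\log\frac{1-\gamma}{\gamma}$.
\item[(c)] For each $\kappa\in(0,1]$, there is a one-layer $\kappa$-scaled Transformer that copies every $0^N$ with confidence $1-\gamma$, and has $\pplx(\bb)=\pplx^!(\bb)=\log2$ whenever $\err(\bb)\ge(2N)^{1-\kappa}$.
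\item[(d)] There is a one-layer Lipschitz Transformer that copies every $0^N$, with confidence $1-\gamma$ at all steps but the first, and has $\pplx^!(\bb)=\log2+O(1/N)$ for every $\bb\ne0^N$.
\end{enumerate}
\end{proposition}

By (a), Theorem \ref{thm:twins} fails at $t=\log2$. By (b), the Lipschitz budget $c\xi N$ and the count $(c_1N/m)^m$ are optimal up to the constants $c$ and $c_1$. Taking $t=-\log(1-\gamma)$ in the same example shows that Theorem \ref{thm:typical}(b) needs an exceptional set. By (c), the exponent $1-\kappa$ is optimal, and at $\kappa=1$ perplexity can separate every wrong copy from the right one. By (d), one unconfident step can destroy the conclusion for $\pplx^!$.

\section{The exact price of accuracy}\label{sec:frontier}

So far we have compared strings under one model. Model selection compares models on one data distribution. \citet[Section 4]{velickovic} study this under the assumption that a model is equally confident in all its predictions. For the copy task we can solve the problem without that assumption.

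\subsection{Preliminaries}

Let $(X_k)_{k\in\mathbb{Z}}$ be a stationary binary process, and let $\bb=X_1\cdots X_N$. Write
\[
\pi=\Pr[X_1=1\mid X_0,X_{-1},\dots],\qquad \pi_*=\min(\pi,1-\pi),
\]
and let $h$ be the binary entropy function in nats. An ideal predictor that sees the past bits but no prompt has log-perplexity $\E h(\pi)$ and error rate $\E\pi_*$. For a model $T$, put
\[
\mathcal{L}_N=\E\,\pplx(\bb),\qquad \mathcal{E}_N=\E\,\err(\bb)/N.
\]
In this section each model gives both bits probability at least $\varepsilon$, for some $\varepsilon>0$ depending on the model, so no loss is clipped. A softmax readout guarantees this.

We also consider \textbf{tempered dot-product} Transformers. These are Lipschitz models whose weights are replaced by
\[
w_{ij}=\exp\big(s_j\langle Q_j(x_j),K_i(x_i)\rangle\big),\qquad 0\le s_j\le j^{o(1)}.
\]
The maps $Q_j$ and $K_i$ are bounded and Lipschitz on bounded sets, uniformly in the position. This includes RoPE with log-length scaling of \emph{any} strength.

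\subsection{The accuracy--perplexity frontier}

\begin{theorem}[Frontier]\label{thm:frontier}
For every stationary binary process and every $\lambda\ge0$,
\begin{equation}\label{eq:frontier}
\inf_{T\text{ compact}}\ \liminf_{N\to\infty}\ (\mathcal{L}_N+\lambda\mathcal{E}_N)=\E\min\{\log2,\ h(\pi)+\lambda\pi_*\}.
\end{equation}
The right-hand side is also a lower bound for every tempered dot-product Transformer.
\end{theorem}

The proof is in Appendix \ref{app:frontier}. The two terms in the minimum are the model's only options at a typical step. It can predict the bit from the preceding ones, and then errs with probability at least $\pi_*$. Or it can read the bit from the prompt, but only with a vanishing margin, and then pays $\log2$.

\begin{corollary}[Perplexity worsens with accuracy]\label{cor:line}
Let the bits be independent, each equal to $1$ with probability $p\in(0,1/2)$, and let $a\in[1-p,1]$. Among compact Transformers with $\liminf(1-\mathcal{E}_N)\ge a$, the least value of $\liminf\mathcal{L}_N$ is
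\[
h(p)+\frac{a-(1-p)}{p}\,\big(\log2-h(p)\big).
\]
This is strictly increasing in $a$.
\end{corollary}

\begin{proof}
With $\lambda=(\log2-h(p))/p$, the right-hand side of \eqref{eq:frontier} is $\log2$. Hence $\liminf\mathcal{L}_N\ge\log2-\lambda(1-a)$, which is the stated value.

To attain it, put $u=(a-1+p)/p$, and let the embedding mark the positions $j$ with $\lfloor uj\rfloor>\lfloor u(j-1)\rfloor$. These account for $uN+O(1)$ steps. Use the copier of Proposition \ref{prop:sharp}(a) at marked positions, and give the bit $1$ probability $p$ elsewhere. Then $\mathcal{E}_N\to(1-u)p=1-a$ and $\mathcal{L}_N\to u\log2+(1-u)h(p)$.
\end{proof}

Thus, if we take the lowest-perplexity model at each of these accuracies, perplexity ranks the models in exactly the wrong order. The two ends of the frontier behave in the same way for general sources.

\begin{corollary}
Suppose $\pi\notin\{0,1/2,1\}$ almost surely, and let $T$ be compact or tempered dot-product. If $\mathcal{E}_N\to0$, then $\liminf\mathcal{L}_N\ge\log2$. If $\mathcal{L}_N$ tends to the optimal value $\E h(\pi)$, then $\liminf\mathcal{E}_N\ge\E\pi_*$, so $T$ copies no better than a predictor that never sees the prompt.
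\end{corollary}

\begin{proof}
For the first claim, let $\lambda\to\infty$ in Theorem \ref{thm:frontier}. For the second, the theorem gives $\liminf\mathcal{E}_N\ge\E\min\{(\log2-h(\pi))/\lambda,\ \pi_*\}$, and we let $\lambda\to0$. Both limits follow from monotone convergence.
\end{proof}

\section{Conclusions}

For a fixed Transformer on long copy tasks, wrong answers with low perplexity are the typical case. They appear as soon as the model beats chance on one string, and they outnumber the right answers exponentially. On predictable sources, minimising perplexity selects against the models that copy correctly.

These results are asymptotic. The constants depend on the model and may be very small, and we have not measured the lengths at which the effects appear in trained models. Correctness refers to greedy decoding throughout. The models attaining the frontier use margins of order $N^{-5}$ and the general attention functions of the compact class, and we do not claim that training finds them.

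\appendix

\section{Proof of Lemma \ref{lem:late}}\label{app:late}

We use the standard bound
\begin{equation}\label{eq:softmax}
\|\mathrm{softmax}(z)-\mathrm{softmax}(z')\|_1\le2\|z-z'\|_\infty .
\end{equation}
It holds because, at a point with softmax vector $\nu$, the derivative in direction $u$ has entries $\nu_i(u_i-\langle\nu,u\rangle)$.

Let $V$ bound the norms of all values. Let $\omega$ be a common nondecreasing modulus of continuity for $F$, $v$, $\log w$, $P$ and (if present) $g$ on the relevant compact sets, where the distances between several arguments are added. Then $\omega(u)\to\omega(0)=0$ as $u\to0$. In the Lipschitz and scaled classes we may take $\omega(u)=O(u)$.

Let $\Gamma$ bound the ratio of two attention weights with the same query. For compact models $\Gamma=O(1)$, and we set $s=1$. For scaled models $\Gamma=O(N^\kappa)$, and we set $s=1+\log(3N)$. Put
\[
\delta=\frac{\Gamma(W+1)|D|}{\theta N}.
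\]
Let $W_l$ be the sum of the window radii in the first $l$ layers, and let $D_l=D+[0,W_l]$. Let $\Delta_l$ be the largest distance between the states of the two inputs after $l$ layers, over positions outside $D_l$. Thus $\Delta_0=0$.

Consider layer $l+1$ and a position $j\notin D_{l+1}$. If $j<\theta N$, the two states coincide by causality, so assume $j\ge\theta N$. In a window layer, $j$ attends to no position of $D_l$. In any other layer each attention coefficient is at most $\Gamma/j$, so $D_l$ receives total attention at most $\delta$. In both cases, deleting $D_l$ from the average and renormalising moves $a_j$ by at most $2V\delta$ for each input. The position $j$ itself is not deleted.

On the remaining positions, the log-weights of the two inputs differ by at most $s\,\omega(2\Delta_l)$, and the values by at most $\omega(\Delta_l)$. By \eqref{eq:softmax},
\[
\Delta_{l+1}\le\omega\big(\Delta_l+(2Vs+1)\,\omega(2\Delta_l)+4V\delta\big).
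\]
Outside $D_L=D+[0,W]$, the output distributions differ by at most $\omega(\Delta_L)$.

For compact models the recursion involves $N$ only through $\delta$, and its bound on $\omega(\Delta_L)$ tends to $0$ with $\delta$. This gives the first budget in \eqref{eq:budget}. If $\omega(u)=O(u)$, then $\Delta_1=O(\delta)$ and $\Delta_{l+1}=O(s\Delta_l+\delta)$, so $\omega(\Delta_L)=O(s^{L-1}\delta)$. This gives the other two. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

In each construction, a layer keeps the old coordinates and writes its attention output into a new one.

\paragraph{(a)}
Let $y_i$ be $1$, $-1$ or $0$ when token $i$ is $1$, $0$ or $\sep$, respectively. Let $\chi_i$ be the indicator of the stop symbol. The embedding stores $y_i$, $\chi_i$, $\chi_i/i$ and $1/i$. Consider position $j=N+k$.

The first layer averages $\chi_i/i$ uniformly, and obtains $u_j=1/(j(N+1))$. The second layer uses the bounded encoding $p(i,j)=\big(1/(j(j-i+1)),\ j^{-3}\big)$ for $i\le j$, and the weights
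\[
w_{ij}=\exp(-y_i\psi_{ij}),\qquad
\psi_{ij}=\max\Big\{0,\ j^{-3}-\Big|u_j-\frac1{j(j-i+1)}\Big|\Big\}.
\]
We have $j-i+1=N+1$ exactly when $i=k$. Reciprocals of distinct integers in $[1,j]$ differ by at least $j^{-2}$. Hence $\psi_{kj}=j^{-3}$, and $\psi_{ij}=0$ for $i\ne k$. With values $\chi_i$, the attention output is
\[
a_j=\frac{1}{j-1+\exp(-y_kj^{-3})}.
\]
So $z_j=a_j-1/j$ has the sign of $y_k$ and magnitude $\Theta(j^{-5})$. The readout gives the bit $1$ probability $1/(1+e^{-z_j})$, and gives the rest to $0$. Every step is correct and has loss $\log2-\Theta(N^{-5})$. All the maps are locally Lipschitz.

\paragraph{(b)}
Always give $0$ probability $1-\gamma$ and $1$ probability $\gamma$. The errors are then exactly the ones in the string.

\paragraph{(c)}
Give each token $1$ weight $j^\kappa$ and value $1$, and every other token weight $1$ and value $0$. Give the bit $0$ probability
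\[
\tfrac12+(\tfrac12-\gamma)\max\{0,1-2|a_j|\},
\]
and give the rest to $1$. The greedy choice is always $0$, so $\err(\bb)$ is the number of ones in $\bb$. On $0^N$ we have $a_j=0$, and the confidence is $1-\gamma$.

If the context at position $j\le2N$ contains $n\ge(2N)^{1-\kappa}$ ones, then $nj^\kappa\ge j$. So $a_j=nj^\kappa/(nj^\kappa+j-n)\ge1/2$, and both bits receive probability $1/2$.

\paragraph{(d)}
Store $1/j$ in the embedding, and use uniform attention to compute the fraction $u_j$ of ones in the context. Put $z_j=1/(2j)-\min(u_j,1/j)$. This equals $1/(2j)$ if the context contains no $1$, and $-1/(2j)$ otherwise. Give the bit $0$ probability $1-\gamma$ if the current token is $0$, and probability $1/(1+e^{-z_j})$ otherwise. Give the rest to $1$.

On $0^N$, the first output is $0$, and every later step has confidence $1-\gamma$. On any other prompt, the greedy output is $1^N$, and both bits have probability $1/2+O(1/N)$ at every step. \qed

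\section{Proof of Theorem \ref{thm:frontier}}\label{app:frontier}

Write $q_k=q_k^{\bb}$ and $\phi(u)=\min\{\log2,\ h(u)+\lambda\min(u,1-u)\}$. The function $\phi$ is continuous on $[0,1]$. We first show that the prompt can be replaced by side information that says little about the next bit.

\begin{lemma}\label{lem:side}
Let $T$ be compact or tempered dot-product, and fix $\theta,\eta\in(0,1)$. For all large $N$ and $\theta N\le k\le N$, there are a random variable $Z_k$ and an output distribution $\tilde q_k$ of $T$, determined by $(\bb_{<k},Z_k)$, such that
\[
\|q_k-\tilde q_k\|_\infty\le\eta
\qquad\text{and}\qquad
\sum_{\theta N\le k\le N} I(b_k;Z_k\mid\bb_{<k})=o(N).
\]
\end{lemma}

\begin{proof}
\emph{Compact models.} Split the integers in $[\theta N,N]$ into $O(1)$ intervals, each with at most $c_\eta N$ elements, where $c_\eta N$ is the budget of Lemma \ref{lem:late}. Let $k$ lie in the interval $J$, and let $n=\max J$. Let $\bb'$ be $\bb$ with the bits in $J$ set to $0$, and put
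\[
Z_k=\bb_{>n},\qquad \tilde q_k=T(\bb'\sep\bb_{<k}).
\]
Then $\tilde q_k$ is determined by $(\bb_{<k},Z_k)$. Once $\theta N>W$, Lemma \ref{lem:late} gives $\|q_k-\tilde q_k\|_\infty\le\eta$.

Let $H_n$ be the entropy of $n$ consecutive bits. The chain rule and stationarity give
\[
\sum_{k\in J}I(b_k;\bb_{>n}\mid\bb_{<k})\le I(\bb_{\le n};\bb_{>n})=H_n+H_{N-n}-H_N .
\]
Since $H_n/n$ converges, the right-hand side is $o(N)$ uniformly in $n\le N$. Summing over the $O(1)$ intervals proves the claim.

\emph{Tempered dot-product models.} We use a covering argument, related to the packing bounds of \citet{meyer}. Let $s=\log N+\max_{j\le2N}s_j=N^{o(1)}$, with the maximum also taken over layers, and let $\zeta=s^{-L-1}$. In each layer without a window, let $\mathbf{k}_i$ and $v_i$ be the keys and values at the prompt positions $i\le N$. Define
\[
\Psi(z)=\log\sum_{i\le N}e^{\langle z,\mathbf{k}_i\rangle},\qquad
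\bar v(z)=\sum_{i\le N}e^{\langle z,\mathbf{k}_i\rangle-\Psi(z)}\,v_i .
\]
Both functions are $O(1)$-Lipschitz. All scaled queries $z_j=s_jQ_j(x_j)$ lie in a fixed ball of radius $O(s)$, on which both functions are $O(s)$.

Let $Z(\bb)$ record $\Psi$ and $\bar v$ on a fixed $\zeta$-net of that ball, for each such layer. Let it also record the states of the last $W$ prompt positions in all layers. Round every recorded number to a multiple of $\zeta$. The record has $O((s/\zeta)^d\log(s/\zeta))=N^{o(1)}$ bits.

Suppose $Z(\bb)=Z(\bb')$. Then the functions $\Psi$ and $\bar v$ of the two prompts agree to within $O(\zeta)$ on the whole ball. Append the same continuation to both prompts, and let $\Delta_l$ be the largest distance between their states after $l$ layers at positions $N<j\le2N$. Thus $\Delta_0=0$.

In a layer without a window, attention at $j$ treats the entire prompt as one item with logit $\Psi(z_j)$ and value $\bar v(z_j)$. In a window layer, it sees only recorded prompt positions. In both cases it also sees positions after $N$, and all logits and values differ by $O(s(\zeta+\Delta_l))$. By \eqref{eq:softmax}, $\Delta_{l+1}=O(s(\zeta+\Delta_l))$. Hence $\Delta_L=O(s^L\zeta)=O(1/s)$, which tends to $0$.

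Now take $Z_k=Z(\bb)$ and $\tilde q_k=T(\bb'\sep\bb_{<k})$, where $\bb'$ is a fixed representative of the prompts with record $Z(\bb)$. By the chain rule, the sum of the mutual informations is at most the entropy of $Z(\bb)$, which is $N^{o(1)}$.
\end{proof}

\paragraph{Lower bound}
Fix $\theta,\eta\in(0,1)$ and a step $k\ge\theta N$. Put
\[
\pi_k=\Pr[b_k=1\mid\bb_{<k}],\qquad \tilde\pi_k=\Pr[b_k=1\mid\bb_{<k},Z_k].
\]
Condition on $(\bb_{<k},Z_k)$, which fixes $\tilde q_k$. There are two cases.
\begin{itemize}
\item Suppose $|\tilde q_k(1)-\tilde q_k(0)|>2\eta$. Then $q_k$ and $\tilde q_k$ make the same greedy choice, so this choice is fixed by the conditioning. It is wrong with probability at least $\min(\tilde\pi_k,1-\tilde\pi_k)$. By Gibbs' inequality for $\tilde q_k$, the expected loss of $q_k$ is at least $h(\tilde\pi_k)-\eta/\varepsilon$.
\item Otherwise, $q_k$ gives each bit probability at most $1/2+2\eta$. The loss is then at least $\log2-4\eta\ge\log2-2\eta/\varepsilon$.
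\end{itemize}
The steps before $\theta N$ contribute nonnegative amounts, so
\[
\mathcal{L}_N+\lambda\mathcal{E}_N\ge\frac1N\sum_{\theta N\le k\le N}\E\,\phi(\tilde\pi_k)-\frac{2\eta}{\varepsilon}.
\]
Pinsker's inequality gives $2\,\E(\tilde\pi_k-\pi_k)^2\le I(b_k;Z_k\mid\bb_{<k})$. By Lemma \ref{lem:side} and the uniform continuity of $\phi$, replacing $\tilde\pi_k$ by $\pi_k$ changes the right-hand side by $o(1)$. By stationarity and martingale convergence, $\E\phi(\pi_k)\to\E\phi(\pi)$ as $k\to\infty$. Therefore
\[
\liminf_{N\to\infty}\ (\mathcal{L}_N+\lambda\mathcal{E}_N)\ge(1-\theta)\,\E\phi(\pi)-2\eta/\varepsilon .
\]
Letting $\theta,\eta\to0$ proves the lower bound.

\paragraph{Upper bound}
Fix $r\ge1$ and $\delta\in(0,1/2)$. Let $\pi^{(r)}$ be the probability that the next bit is $1$ given the previous $r$ bits, defined arbitrarily on contexts of probability zero.

Add to the copier of Proposition \ref{prop:sharp}(a) a window layer of radius $r-1$, with the bits as values and with weights $2^{i-j}$. These weights come from the bounded encoding $p(i,j)=\min(|j-i|,r)$. At steps $k>r$, the output of this layer takes one of $2^r$ distinct values, which identifies $b_{k-r}\cdots b_{k-1}$.

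Every function on a finite set extends to a Lipschitz function, so the readout can act as follows. In contexts where $\phi(\pi^{(r)})=\log2$, it uses the copier's logit. It then makes no error and has loss at most $\log2$. In all other contexts, it gives the bit $1$ probability $(1-2\delta)\pi^{(r)}+\delta$, and gives the rest to $0$. It then errs with probability $\min(\pi^{(r)},1-\pi^{(r)})$, and has expected loss at most $h(\pi^{(r)})-\log(1-2\delta)$.

The first $r$ steps contribute $O(r/N)$, so this Lipschitz model satisfies
\[
\limsup_{N\to\infty}\ (\mathcal{L}_N+\lambda\mathcal{E}_N)\le\E\phi(\pi^{(r)})-\log(1-2\delta).
\]
As $\delta\to0$ and $r\to\infty$, the right-hand side tends to $\E\phi(\pi)$ by martingale convergence. \qed

\end{document}
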